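# Dynamic scaling minimizes pointwise scalable convex functions with a nearly linear number of evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract** The appropriate scaling of a blackbox problem may differ from one point to another. We consider continuous convex functions of $n$ bounded variables whose Hessian, at each interior point, is within a factor $\kappa$ of some diagonal matrix. This matrix is unknown, and nothing limits its size or how fast it varies. A separable nonsmooth convex term may be added. We give a randomized direct search, with one mesh size per variable, that reaches relative accuracy $\varepsilon$ with probability at least $2/3$ in $O(\kappa\, n\log(2n)\log(1/\varepsilon))$ evaluations. It needs a bound on $\kappa$, stores $O(n)$ numbers, and uses function values only through exact comparisons. The general bounds of convex optimization are quadratic in $n$, whereas for fixed $\kappa$ the new bound is optimal among comparison methods up to the factor $\log(2n)$. It follows from a theorem for a larger class of nonsmooth functions, on which the dependence on the conditioning is also optimal up to logarithms.

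## 1 Introduction

The progress of a direct search depends on the units chosen for the variables. To reduce this dependence, Audet, Le Digabel and Tribes (2016) modified the mesh adaptive direct search (MADS) algorithm of Audet and Dennis (2006). They gave each variable its own mesh size, and coarsened it selectively after a success. Their experiments show a gain, but their theory is asymptotic and has the same conclusions as in the isotropic case. They also proposed to study how mesh sizes relate to variable sensitivities, and how this could guide a decomposition of the variables.

The reason to rescale during a run is that no single scaling may suit the whole domain. Suppose that every point $x$ has a diagonal matrix $D(x)\succeq0$ such that

$$D(x)\preceq\nabla^2f(x)\preceq\kappa D(x).\tag{1}$$

Can dynamic scaling make this problem about as cheap as one that is well scaled from the start?

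Existing rates do not answer this question. Linear rates for direct search depend on global curvature bounds (Dodangeh and Vicente 2016). When $D(x)$ is a constant multiple of the identity, about $\kappa n\log(1/\varepsilon)$ comparisons suffice (Golovin et al. 2020), and acceleration is possible (Nesterov and Spokoiny 2017; Richtárik and Mahran 2026). Coordinate descent (Nesterov 2012) and multidimensional backtracking (Kunstner et al. 2023) have guarantees relative to one fixed diagonal scaling. Analyses that allow the metric to move use a known reference function (Lu et al. 2018) or a bound on the variation of the Hessian (Karimireddy et al. 2018).

Under (1) alone, the best high-accuracy bounds we know in the literature are those for arbitrary convex functions, such as the $O(n^2\log(2n)\log(1/\varepsilon))$ evaluations of Protasov (1996). For arbitrary convex functions, a nearly quadratic cost is unavoidable (Kerger 2026; Zhang et al. 2026).

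This paper answers the question positively for bound-constrained problems with exact comparisons. Under (1), a direct search reaches relative accuracy $\varepsilon$, with probability at least $2/3$, in

$$O\big(\kappa\,n\log(2n)\log(1/\varepsilon)\big)$$

evaluations. The hidden constant is absolute. In particular, no Lipschitz constant, strong convexity modulus or regularity of $D(\cdot)$ is involved. The proof uses a first-order consequence of (1) that also holds for many nonsmooth functions and some nonconvex ones.

The algorithm has two components. The poll splits the variables recursively and, in $O(\log(2n))$ expected evaluations, selects variable $j$ with probability essentially proportional to its mesh size times $|\partial_jf|$. The selected variable then takes one step on its own mesh. That mesh is doubled if the variable drifts, and halved if it does not. The analysis never compares the mesh with $D(x)$. Progress is measured in mesh units, so the mesh sizes cancel against the selection probabilities, even when they are badly wrong.

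Several tools come from elsewhere. Cauchy projections were used to estimate $\ell_1$ norms by Indyk (2006), and sampling a coordinate from linear measurements is studied in data streams (Monemizadeh and Woodruff 2010). Our rejection step adapts a device of von Neumann (1951). Sampled coordinate updates appear in Grigoriadis and Khachiyan (1995) and, with a binary search on function values, in Axelrod et al. (2020). Individual step sizes driven by signs are the basis of Rprop (Riedmiller and Braun 1993). We use the telescoping identity of online gradient descent (Zinkevich 2003), and we perturb the base point to make finite differences reliable, as do Lee et al. (2018).

Section 2 defines the problems and the algorithm. Section 3 states the complexity results, and Sect. 4 gives lower bounds. Section 5 discusses limitations. The convergence analysis is in the appendix.

*Notation* On vectors, superscripts index sequences and subscripts denote components. The norm $\|\cdot\|$ is Euclidean, $e_j$ is the $j$-th coordinate vector, and $\operatorname{diag}(\delta)$ is the matrix with diagonal $\delta$. A standard Cauchy variable has density $1/(\pi(1+t^2))$.

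## 2 A direct search with dynamic scaling

The problem is

$$\min_{x\in\Omega}f(x),\qquad \Omega=[l_1,u_1]\times\dots\times[l_n,u_n],$$

with finite bounds $l_j<u_j$. Throughout, $f$ is continuous on $\Omega$ and locally Lipschitz in its interior, hence differentiable almost everywhere. Write $f^*=\min_\Omega f$ and $V=\max_\Omega f-f^*$. A point has *relative accuracy* $\varepsilon$ if $f(x)-f^*\le\varepsilon V$. The extreme barrier $f_\Omega$ equals $f$ on $\Omega$ and $+\infty$ elsewhere.

### 2.1 Problems that can be scaled at each point

**Definition 2.1** The function $f$ is *pointwise $\kappa$-scalable*, with $\kappa\ge1$, if on $\operatorname{int}\Omega$ it has the form $f_0(x)+\sum_j\varphi_j(x_j)$, where each $\varphi_j$ is convex and $f_0$ is a $C^2$ function that satisfies (1) at every point.

This property is preserved by sums with arbitrary nonnegative weights. For example, consider

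$$f(x)=\sum_j\varphi_j(x_j)+\sum_i w_i\prod_jx_j^{-a_{ij}},\qquad w_i,a_{ij}\ge0,\quad\sum_ja_{ij}\le d,$$

on any box in the open positive orthant. The Hessian of a monomial with exponents $-a$ is a diagonal rescaling of $\operatorname{diag}(a)+aa^T$, and $aa^T\preceq d\operatorname{diag}(a)$. Hence $\kappa=1+d$ works for all weights and all such boxes. Yet the diagonal entries of the Hessian of $1/(x_1x_2)$ have ratio $(x_2/x_1)^2$, so the appropriate mesh aspect ratio can vary by an arbitrarily large factor over the box.

The analysis uses only the following property, a coordinatewise form of the angle condition for monotone maps (see Kovalev 2007).

**Definition 2.2** The function $f$ is *$K$-aligned* at a minimizer $x^*$, with $K\ge1$, if for almost every $x\in\operatorname{int}\Omega$,

$$\sum_j\big|\partial_jf(x)\,(x_j-x_j^*)\big|\le K\,\nabla f(x)^T(x-x^*).\tag{2}$$

**Proposition 2.3** A pointwise $\kappa$-scalable function is convex, and is $\sqrt\kappa$-aligned at one of its minimizers.

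*Proof* Convexity follows from $D(x)\succeq0$ and continuity. Take increasing closed boxes $\Omega_m\subset\operatorname{int}\Omega$ whose union is $\operatorname{int}\Omega$, and let $z^m$ minimize $f$ on $\Omega_m$. A subsequence converges to a minimizer $x^*$ of $f$ on $\Omega$.

Fix an interior point $x$ of differentiability and an index $m$ with $x\in\Omega_m$. Put $v=x-z^m$ and write $\nabla f(x)=b+b'$, where

$$b=\nabla f_0(x)-\nabla f_0(z^m),\qquad b'_j=\varphi_j'(x_j)+\partial_jf_0(z^m).$$

By optimality, $-\partial_jf_0(z^m)$ is a subgradient at $z_j^m$ of the restriction of $\varphi_j$ to the $j$-th side of $\Omega_m$. Monotonicity of subgradients gives $b'_jv_j\ge0$.

Let $S$ be a diagonal matrix with entries $\pm1$ such that $(Sv)^Tb=\sum_j|b_jv_j|$. Every Hessian $H$ of $f_0$, with its matrix $D$, satisfies

$$(Sv)^TH(Sv)\le\kappa\, v^TDv\le\kappa\, v^THv.$$

By the Cauchy–Schwarz inequality, $(Sv)^THv\le\sqrt\kappa\,v^THv$. Integration from $z^m$ to $x$ gives $\sum_j|b_jv_j|\le\sqrt\kappa\,b^Tv$. Adding the nonnegative terms $b'_jv_j$ proves (2) with $z^m$ in place of $x^*$. Now pass to the limit along the subsequence. ∎

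Alignment holds well beyond Definition 2.1. A function that is nondecreasing in each $|x_j-x_j^*|$ is 1-aligned, whether or not it is convex. For another example, take any norm $\|\cdot\|_A$ that is invariant under sign changes of the coordinates. If $f$ is convex, $L$-Lipschitz in this norm, and satisfies $f(x)-f^*\ge\mu\|x-x^*\|_A$, then it is $(L/\mu)$-aligned. Indeed, the left side of (2) is at most $L\|x-x^*\|_A$. The algorithm does not need to know the norm.

Finally, we say that $f$ has *at most $\nu$ turns* if every line can be cut at $\nu$ points or fewer into closed pieces on which $f_\Omega$ is monotone. For convex functions, $\nu=1$.

### 2.2 High-level description

Each variable has a mesh size $\delta_j$, a poll size $\Delta_j=M\delta_j$ for a fixed integer $M$, and a frame $[c_j-\Delta_j,c_j+\Delta_j]$. It also has a position $p_j$ on the mesh $c_j+\delta_j\mathbb Z$ inside its frame.

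An iteration draws a poll center $x$ near $p$. The poll returns one variable $j$ and a sign $\sigma$ that estimates the sign of $\partial_jf(x)$. The position $p_j$ then moves by $-\sigma\delta_j$, and the frame of that variable may be updated. The output is the best point evaluated.

### 2.3 The POLL step

Let $x\in\operatorname{int}\Omega$ and $h>0$. A *test* of a direction $d$ succeeds if

$$f_\Omega(x+h\operatorname{diag}(\delta)d)<f(x),$$

and fails otherwise.

Start with $J=\{1,\dots,n\}$. While $|J|>1$, let $J_1$ consist of the first $\lceil|J|/2\rceil$ indices of $J$, let $J_2=J\setminus J_1$, and perform the following *round* with fresh randomness.

1. Draw vectors $C^0,C^1,C^2$ supported on $J,J_1,J_2$, respectively, with independent standard Cauchy entries on their supports. Independently, draw $w_1,w_2>0$ with $\Pr(w_i\le s)=s^2/(1+s^2)$.
2. For $i=1,2$, test $C^i+w_iC^0$ and $C^i-w_iC^0$. Say that $J_i$ *responds* if these two tests have the same outcome.
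3. If exactly one half responds, the round is *decisive*, and that half replaces $J$. Otherwise $J$ is unchanged.

When $J=\{j\}$, test $e_j$. Return $j$, with $\sigma=-1$ after a success and $\sigma=+1$ after a failure.

Put $a=\operatorname{diag}(\delta)\nabla f(x)$. In the *ideal poll*, a test is declared successful exactly when $a^Td<0$. Lemma A.3 shows that the actual and ideal polls rarely differ.

**Lemma 2.4** If $a\ne0$, the ideal poll returns $j$ with probability $|a_j|/\|a\|_1$, together with $\sigma=\operatorname{sign}a_j$. Its expected number of tests is at most $1+28\lceil\log_2n\rceil$. On any set $J$ where $a$ is not identically zero, each round is decisive with probability at least $1/7$.

*Proof* Put $\alpha_i=\sum_{j\in J_i}|a_j|$, and assume that $\alpha=\alpha_1+\alpha_2>0$. Let $\xi$ be standard Cauchy. By stability of the Cauchy law, $a^TC^i$ has the law of $\alpha_i\xi$ for $i=1,2$, and $t=|a^TC^0|$ has the law of $\alpha|\xi|$.

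Almost surely, $J_i$ responds if and only if $|a^TC^i|>w_it$. Given $t$, these two events are independent, with probabilities

$$\mathbb E\,\frac{\alpha_i^2\xi^2}{\alpha_i^2\xi^2+t^2}=\frac{\alpha_i}{\alpha_i+t}.$$

Here we used $\mathbb E(1+b^2\xi^2)^{-1}=(1+b)^{-1}$ for $b\ge0$. Thus $J_i$ alone responds with probability

$$\alpha_i\;\mathbb E\,\frac{t}{(\alpha_1+t)(\alpha_2+t)}.$$

A decisive round therefore selects $J_i$ with probability $\alpha_i/\alpha$. The product of these ratios along the path to $j$ is $|a_j|/\|a\|_1$. In particular $a_j\neq0$ almost surely, and the last test gives its sign.

Since $(\alpha_1+t)(\alpha_2+t)\le(t+\alpha/2)^2$, a round is decisive with probability at least

$$\mathbb E\,\frac{|\xi|}{(|\xi|+1/2)^2}\ \ge\ \frac49\Pr\Big(\frac14\le|\xi|\le1\Big)\ \ge\ \frac4{27}>\frac17.$$

There are at most $\lceil\log_2n\rceil$ levels, and each round uses four tests. ∎

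### 2.4 The mesh update and the algorithm

> **Algorithm 1: Direct search with dynamic scaling**
>
> **Input:** the bounds $l,u$ and integers $K,\nu\ge1$.
>
> Set $M=480K$, $N=7680K^2$, $p=c=(l+u)/2$, $\Delta=\Delta^0=(u-l)/2$ and $\delta=\Delta/M$.
>
> **For** $k=0,1,2,\dots$
>
> 1. POLL CENTER. Draw $x^k$ uniformly from $\{x:|x_j-p_j|\le\delta_j/2\text{ for all }j\}$.
> 2. POLL. If $x^k\in\operatorname{int}\Omega$, evaluate $f(x^k)$ and obtain $(j,\sigma)$ from Sect. 2.3, with $h=h_k=10^{-7}/(\nu n^4(k+1)^4)$. Otherwise take the first $j$ with $x_j^k\notin(l_j,u_j)$. Set $\sigma=+1$ if $x_j^k\ge u_j$, and $\sigma=-1$ if $x_j^k\le l_j$.
> 3. MOVE. Add $p_j$ to the record of variable $j$, then set $p_j\leftarrow p_j-\sigma\delta_j$.
> 4. PARAMETER UPDATE.
>    - *Expansion.* If $|p_j-c_j|=\Delta_j$, set $c_j\leftarrow p_j$, double $\delta_j$ and $\Delta_j$, and clear the record of $j$.
>    - *Contraction.* Otherwise, if the record of $j$ has $N$ entries, set $c_j$ and $p_j$ to their mean, halve $\delta_j$ and $\Delta_j$, and clear the record.

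The run stops when the evaluation budget is exhausted, possibly during a poll. Only the length and sum of each record are needed, so the storage is $O(n)$.

Like the rule of Audet et al. (2016), this rule coarsens the mesh of variables that have moved significantly. However, it also refines each mesh separately, and it bases both decisions on accumulated motion. Algorithm 1 is not an instance of MADS: its trial points lie off the mesh, and its poll center need not be the best known point.

## 3 Complexity results

**Theorem 3.1** There is an absolute constant $C$ with the following property. Suppose that $f$ is $K$-aligned at $x^*$ and has at most $\nu$ turns, and run Algorithm 1 with these integers. For each $\varepsilon\in(0,1/2]$, with probability at least $2/3$, the first

$$C\,K^2\,n\log(2n)\log(1/\varepsilon)$$

evaluations include an interior point $x$ at which $f$ is differentiable and

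$$\nabla f(x)^T(x-\hat y)\le0\quad\text{for some }\hat y\in(1-\varepsilon)x^*+\varepsilon\Omega.\tag{3}$$

If $f$ is convex, this point has relative accuracy $\varepsilon$.

The proof is in the appendix. Taking $K=\lceil\sqrt\kappa\,\rceil$ and $\nu=1$, and applying Proposition 2.3, gives the result announced in the introduction.

**Corollary 3.2** If $f$ is pointwise $\kappa$-scalable and $\varepsilon\in(0,1/2]$, then Algorithm 1 reaches relative accuracy $\varepsilon$, with probability at least $2/3$, within $4C\kappa\,n\log(2n)\log(1/\varepsilon)$ evaluations.

Theorem 3.1 also gives global guarantees for some nonconvex functions. Suppose, in addition to its hypotheses, that $f$ is star-convex about $x^*$ and that $|\partial_jf|\le L_j$. Then (3) implies

$$f(x)-f^*\le\nabla f(x)^T(x-x^*)\le\nabla f(x)^T(\hat y-x^*)\le\varepsilon\sum_jL_j(u_j-l_j).$$

The algorithm does not take $\varepsilon$ as input. The best of $m$ independent runs fails with probability at most $3^{-m}$. If $K$ is unknown, one can interleave runs with parameters $2^i$, $i\ge0$, giving run $i$ a share of the evaluations proportional to $(i+1)^{-2}$. This multiplies the bound by $O(\log^2(2K))$.

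## 4 Lower bounds

### 4.1 Dimension and accuracy

A standard counting argument shows that, for fixed $\kappa$, a comparison method can improve Corollary 3.2 by at most a factor of order $\log(2n)$.

**Proposition 4.1** Suppose that a randomized method uses at most $T$ comparisons, and reaches relative accuracy $\varepsilon$ with probability at least $2/3$ on every pointwise 1-scalable function on $[0,1]^n$. Then

$$T\ge\frac n2\log_3\frac1{2\pi e\varepsilon}-1.$$

*Proof* Take $f(x)=\|x-z\|^2$ with $z$ uniform in the cube, so that $V\le n$. For a fixed random seed, there are at most $3^T$ possible outputs. Each is accurate only when $z$ lies in a ball of radius $\sqrt{\varepsilon n}$, whose volume is at most $(2\pi e\varepsilon)^{n/2}$. Hence $2/3\le3^T(2\pi e\varepsilon)^{n/2}$. ∎

### 4.2 The alignment constant

We use the following theorem of Zhang et al. (2026), in the form given by Dorn et al. (2026, Theorem 3.3, Euclidean case). There are absolute constants $c_0,\eta_0>0$ such that the following holds for all large $n$ and $0<\eta\le\eta_0$. Suppose that a randomized method, querying exact values anywhere in $\mathbb R^n$, minimizes every convex 1-Lipschitz function over the unit ball to absolute error $\eta$, with probability at least $2/3$. Then its budget is at least $c_0ns/\log(es)$, where $s=\min\{n,\eta^{-2}\}$.

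**Proposition 4.2** There are absolute constants $c,K_0>0$ such that the following holds whenever $K_0\le K\le\sqrt n$. Suppose that a randomized method uses at most $T$ exact values, and reaches relative accuracy $1/(2K\sqrt n)$ with probability at least $2/3$ on every convex $K$-aligned function on $[-1,1]^n$. Then $T\ge c\,nK^2/\log K$.

*Proof* Let $\varphi$ be convex and 1-Lipschitz on $\mathbb R^n$. Let $z$ minimize it over the unit ball, with value $\varphi^*$, and let $P$ be the projection onto that ball. Put $\alpha=3/K\le1$ and

$$G(x)=\varphi(x)+2\|x-Px\|,\qquad f(x)=\max\{G(x),\ \varphi^*+\alpha+\alpha\|x-z\|\}.$$

The function $f$ is convex and 3-Lipschitz, with $f(z)=\varphi^*+\alpha$ and $f(x)-f(z)\ge\alpha\|x-z\|$. It is therefore $K$-aligned. Since $V\le6\sqrt n$, the stated relative accuracy implies absolute error at most $\alpha$.

Call $x$ *good* if $\varphi(Px)\le\varphi^*+3\alpha$. We have

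$$G(x)\ge\varphi(Px)+\|x-Px\|\qquad\text{and}\qquad\|x-z\|\le2+\|x-Px\|.$$

It follows that $x$ is good whenever $f(x)\ne G(x)$, and also whenever $f(x)\le f(z)+\alpha$.

Run the method, answering its queries with $G$. Then evaluate $\varphi$ at the projections of all queries and of the output, and keep the best. Either some query is good, or the run coincides with the run on $f$ that has the same seed. Thus $2T+1$ values of $\varphi$ give error at most $9/K$ with probability at least $2/3$. The cited theorem, with $s=K^2/81$, gives the claim when $K_0$ is large enough. ∎

In this range, Theorem 3.1 uses $O(nK^2\log^2n)$ evaluations. Its factor $nK^2$ is therefore optimal up to logarithms, even among methods that see exact values.

## 5 Discussion

For convex problems on a box, the existence of a good diagonal scaling at each point is enough for a linear rate at a cost nearly linear in $n$. The scaling does not have to be estimated, and it may vary arbitrarily. The algorithm also gives a concrete form to the link between mesh sizes, sensitivities and decomposition proposed by Audet et al. (2016): a group $J$ of variables receives attention in proportion to $\sum_{j\in J}\delta_j|\partial_jf|$.

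These are complexity results. The constants are large, no numerical performance is claimed, and the short test steps rely on noiseless comparisons. Nothing is asserted about the rate of anisotropic MADS itself.

Two gaps remain. We do not know whether the factor $\log(2n)$ is necessary. Also, Proposition 4.2 concerns aligned functions. For the smaller class of Definition 2.1, the quadratics of Dorn et al. (2026, Corollary 2.4) give a lower bound of order $n\min\{n,\sqrt\kappa\}$ at high accuracy. We do not know whether $\kappa$ can be replaced by $\sqrt\kappa$ in Corollary 3.2.

## Appendix: Convergence analysis of Algorithm 1

We assign a score to each iteration and proceed in three steps. The mesh update forces the total score to decrease linearly in the long run. With ideal polls, however, the expected score is nonnegative until (3) holds. Finally, the actual run is unlikely to differ from the ideal one.

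Fix $\varepsilon\in(0,1/2]$ and put $\theta=1/(4K)$. The parameters satisfy

$$\theta N=4M,\qquad M^2=30N.\tag{4}$$

Let $r_j=\pm\varepsilon\Delta_j^0$, with the sign pointing from $x_j^*$ toward a farthest endpoint of $[l_j,u_j]$. That endpoint is at distance at least $\Delta_j^0$. Hence the box $Q$ with opposite corners $x^*$ and $x^*+r$ lies in $(1-\varepsilon)x^*+\varepsilon\Omega$. Set

$$y=x^*+r/2,\qquad\rho_j=|r_j|/8.$$

If iteration $k$ selects $(j,\sigma)$, its *score* is

$$X_k=\frac{\sigma(x_j^k-y_j)-\theta|x_j^k-y_j|-\rho_j}{\delta_j},$$

where $\delta_j$ is the mesh size at the start of that iteration.

**Lemma A.1** Whatever the poll centers, selected variables and signs, the first $T$ iterations satisfy

$$\sum_{k<T}(X_k+1)\le nB,\qquad B=\frac{5N}2\Big(13+\log_2\frac1\varepsilon\Big).$$

*Proof* Define

$$\psi(z)=\begin{cases}z^2&\text{if }|z|\le M,\\2M|z|-M^2&\text{otherwise.}\end{cases}$$

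Then $0\le\psi(z)\le2M|z|$. We first show that

$$\tfrac12(z_0^2-z_1^2)\le\psi(z_0)\qquad\text{if }|z_1-z_0|\le M,\tag{5}$$

$$\tfrac12(z_0^2-z_1^2)+\psi(z_1/2)-\psi(z_0)\le-M^2/6\qquad\text{if }|z_1-z_0|=M.\tag{6}$$

Inequality (5) follows from $|z_1|\ge\max\{0,|z_0|-M\}$. For (6), homogeneity and symmetry allow us to take $M=1$ and $z_0\ge0$. There are three cases.

- If $z_0\le1$, the left side is $-z_0^2/2-z_1^2/4$. This is at most $-1/6$, because $1=(z_0-z_1)^2\le6(z_0^2/2+z_1^2/4)$.
- If $z_0>1$ and $z_1=z_0-1$, it is at most $(z_0-\frac12)+(z_0-1)-(2z_0-1)=-\frac12$.
- If $z_0>1$ and $z_1=z_0+1$, then $\psi(z_1/2)\le\psi(z_0)$, and it is at most $-\frac32$.

Now fix $j$. It suffices to bound by $B$ the contribution of the iterations that select $j$. At such an iteration, put $z=(p_j-y_j)/\delta_j$. The move changes $z$ to $z-\sigma$. Since $|x_j^k-p_j|\le\delta_j/2$, $\theta\le1$ and $\sigma z=\frac12(z^2-(z-\sigma)^2+1)$,

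$$X_k+1\le\tfrac12\big(z^2-(z-\sigma)^2\big)+\tfrac52-\theta|z|-\frac{\rho_j}{\delta_j}.\tag{7}$$

Divide these iterations into *cycles*, each ending with an expansion or a contraction of variable $j$. A cycle has at most $N$ moves, and $\delta_j$ is constant during it. Let $z_0$ be the value of $z$ at its start, $z_1$ the value after its last move, and $z'$ the value after the parameter update. The first term of (7) sums to $\frac12(z_0^2-z_1^2)$ over the cycle.

*Expansion.* Here $|z_1-z_0|=M$ and $z'=z_1/2$. By (4) and (6), the cycle contributes at most

$$\psi(z_0)-\psi(z')-\frac{M^2}6+\frac{5N}2=\psi(z_0)-\psi(z')-\frac{5N}2.$$

*Contraction.* Here $z'=2\bar z$, where $\bar z$ is the mean of the $N$ values of $z$ before the moves. By (4),

$$\psi(z')\le4M|\bar z|=\theta N|\bar z|\le\theta\sum|z|.$$

By (5), the cycle contributes at most

$$\psi(z_0)-\psi(z')+N\Big(\frac52-\frac{\rho_j}{\delta_j}\Big).$$

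*Unfinished cycle.* By (5), a final unfinished cycle contributes at most $\psi(z_0)+5N/2$.

The terms in $\psi$ telescope. Their initial value is at most $M^2=30N$, because $y_j\in[l_j,u_j]$. Call a contraction *costly* if it starts from $\delta_j>2\rho_j/5$. The total contribution of $j$ is at most

$$30N+\frac{5N}2\big(1+\#\text{costly contractions}-\#\text{expansions}\big).$$

Let $\lambda$ be the number of integers $i\ge0$ with $2^{-i}\delta_j>2\rho_j/5$. A costly contraction lowers $\lambda$ by one, any other contraction leaves it at zero, and an expansion raises it by at most one. So the difference of the two counts is at most the initial value of $\lambda$. Initially,

$$2\rho_j/5=\varepsilon M\delta_j/20\ge24\varepsilon\delta_j,$$

which gives $\lambda\le\log_2(1/\varepsilon)$. The contribution of $j$ is therefore at most $B$. ∎

The *ideal run* is Algorithm 1 with ideal polls. Let $\tau$ be its first iteration whose poll center is an interior point of differentiability satisfying (3). We stop the ideal run there.

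**Lemma A.2** If $f$ is $K$-aligned at $x^*$, then $\mathbb E\tau\le nB$.

*Proof* Condition on the past and on $x=x^k$, and suppose that $k<\tau$. We show that the conditional expectation of $X_k$ is nonnegative.

Suppose first that $x\notin\operatorname{int}\Omega$. Since $Q\subset\Omega$, the point $y_j$ is at distance at least $|r_j|/2$ from both bounds. Thus $\sigma(x_j-y_j)=|x_j-y_j|\ge|r_j|/2$. As $\theta\le1/4$, this gives $X_k>0$.

Suppose now that $x\in\operatorname{int}\Omega$. Given the past, $x$ has a density. Almost surely, then, $g=\nabla f(x)$ exists and (2) holds. Since (3) fails, $g\ne0$. Put $v=x-x^*$. The point with components

$$\hat y_j=x_j^*+\tfrac23r_j+\tfrac13\operatorname{sign}(g_j)|r_j|$$

lies in $Q$, so $g^T(x-\hat y)>0$. Multiplying by $3/4$ gives

$$\tfrac34g^Tv>\tfrac12g^Tr+\tfrac14\sum_j|g_j||r_j|.$$

By (2), we also have $\frac14g^Tv\ge\theta\sum_j|g_j||v_j|$. Add these two inequalities. Using $|v_j|\ge|x_j-y_j|-|r_j|/2$ and $\theta\le1/4$, we obtain

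$$g^T(x-y)>\sum_j|g_j|\big(\theta|x_j-y_j|+\rho_j\big).$$

By Lemma 2.4, the ideal poll selects $j$ with probability proportional to $\delta_j|g_j|$, and returns $\sigma=\operatorname{sign}g_j$. The factor $\delta_j$ cancels the denominator of the score. The conditional expectation of $X_k$ is therefore

$$\frac{g^T(x-y)-\sum_j|g_j|\big(\theta|x_j-y_j|+\rho_j\big)}{\sum_j\delta_j|g_j|}>0.$$

For fixed $T$, only finitely many states can be reached in $T$ iterations, so the scores are bounded. It follows that $\mathbb E\sum_{k<\min(\tau,T)}X_k\ge0$. Lemma A.1 now gives $\mathbb E\min(\tau,T)\le nB$. Let $T\to\infty$. ∎

**Lemma A.3** Suppose that $f$ has at most $\nu$ turns. The probability that $k<\tau$ and that some test of iteration $k$ in the ideal run has a different actual outcome is at most $84n^2\sqrt{\nu h_k}$.

*Proof* Fix the state before iteration $k$, and write $h=h_k$. For $d\ne0$, let $E(d)$ be the set of interior points of differentiability where $a^Td\ne0$ and the actual and ideal tests of $d$ disagree. In every test performed before $\tau$, we have $a^Td\ne0$ almost surely. It therefore suffices to consider these sets.

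If $t\mapsto f_\Omega(x+t\operatorname{diag}(\delta)d)$ is monotone on $[0,h]$ and has a nonzero derivative at $0$, the two tests agree. Hence $E(d)$ meets each line of direction $\operatorname{diag}(\delta)d$ in a set of parameter length at most $\nu h$.

Rescale the cell from which $x^k$ is drawn to a unit cube. Its projection onto $d^\perp$ has volume $\|d\|_1/\|d\|$. Fubini's theorem gives, for fixed $d$,

$$\Pr(x^k\in E(d))\le\min\{1,\nu h\|d\|_1\}\le\sqrt{\nu h}\sum_j|d_j|^{1/2}.$$

Consider a random direction $d=C^i\pm w_iC^0$ independent of $x^k$. Given $w_i$, each nonzero entry is Cauchy with scale at most $1+w_i$. A standard Cauchy variable satisfies $\mathbb E|\xi|^{1/2}=\sqrt2$, and $\mathbb Ew_i=\pi/2$. Thus $\mathbb E|d_j|^{1/2}\le\sqrt{2+\pi}<3$, and

$$\Pr(x^k\in E(d))\le3n\sqrt{\nu h}.$$

It remains to account for the fact that the rounds performed depend on $x^k$. Draw in advance a sequence of rounds for each of the $n-1$ sets $J$ that can be split. Round $m$ at $J$ is performed only if $a$ is not identically zero on $J$ and the previous $m-1$ rounds at $J$ are not decisive. Given $x^k$, this event is independent of the directions of round $m$, and has probability at most $(6/7)^{m-1}$ by Lemma 2.4.

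Sum over the sets $J$, the rounds and their four tests, and add the $n$ possible final tests. The probability of a disagreement is at most

$$(n-1)\cdot7\cdot4\cdot3n\sqrt{\nu h}+n\sqrt{\nu h}\le84n^2\sqrt{\nu h}.\qquad∎$$

*Proof of Theorem 3.1* Use the same random draws in the actual and ideal runs. They coincide until the first disagreement between tests. By Lemma A.3, the probability of a disagreement before iteration $\tau$ is at most

$$84\cdot10^{-7/2}\sum_{k\ge0}(k+1)^{-2}<\frac1{12}.$$

Count each ideal test as one evaluation. By Lemmas 2.4 and A.2, the expected number of evaluations in the ideal run, up to and including $f(x^\tau)$, is at most

$$A=1+nB\,\big(2+28\lceil\log_2n\rceil\big).$$

By Markov's inequality, this number exceeds $4A$ with probability at most $1/4$. With probability at least $1-\frac1{12}-\frac14=\frac23$, the actual run therefore evaluates a point satisfying (3) within

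$$4A=O\big(K^2n\log(2n)\log(1/\varepsilon)\big)$$

evaluations.

Finally, if $f$ is convex, (3) gives $f(x)\le f(\hat y)\le f^*+\varepsilon V$. ∎
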